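# Achieving Optimal Robustness in Contextual Decision Making by Heavy-Tailed Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Wasserstein distributionally robust contextual optimization when the nominal distribution is available only through samples. Existing analyses of data augmentation for this model require the search for an adversarial sample to be concave, which fails for the convex costs of inventory and recourse models. We determine how much robustness is attainable in polynomial time without that assumption. Costs are sums of convex piecewise-linear functions of linear forms, benchmark policies are affine, and covariates are transported in the Euclidean norm with Wasserstein order $p$. Our algorithm replaces each sample by a Student $t$ cloud with two degrees of freedom and adversarial location and scatter, which makes the search concave at every perturbation size. For $1\le p<2$, the worst-case cost of its policy at radius $\rho$ exceeds the optimal value at radius $\alpha_p\rho$ by at most $\varepsilon$, where
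$$\alpha_p=\Gamma(1-p/2)^{1/p}/\sqrt2 .$$
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method achieves a smaller factor, even if it may return nonlinear policies, and for $p\ge2$ none achieves any constant factor. At $p=2$, the best factor with relative error $\eta$ is $(1+o(1))\sqrt{\log(1/\eta)}$.

## 1. Introduction

In contextual optimization, a decision maker observes covariates $X\in\mathbb R^s$, chooses a decision $z\in\mathcal Z$, and pays a cost $c(z;Y)$ that depends on uncertain parameters $Y$ (Sadana et al. 2025). Ordering inventory from demand features is the standard example (Ban and Rudin 2019). The decision rule approach fits a policy by solving
$$\min_{\theta\in\Theta}\ \mathbb E\big[c(f(\theta;X);Y)\big].\tag{1}$$
The joint distribution is known only approximately. Distributionally robust optimization (DRO) therefore protects against all distributions within Wasserstein distance $\rho$ of a nominal distribution $Q$:
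$$\min_{\theta\in\Theta}\ \sup_{P:\,W_p(P,Q)\le\rho}\mathbb E_P\big[c(f(\theta;X);Y)\big].\tag{2}$$

Li, Liu and Zhang (2024) proposed to solve (2) by data augmentation. Their algorithm, DA-SGD, draws a sample from $Q$, moves it by gradient ascent, and takes a stochastic gradient step at the moved sample. It needs only samples from $Q$, and its running time does not depend on the size of the data set.

This approach faces two challenges. The first is that its analysis assumes a strongly concave perturbation problem. If the cost is convex, the policy is affine and the transport cost is a norm, then the perturbation objective is convex along every ray leaving the sample, so the assumption cannot hold. The second is that the difficulty is not specific to gradient ascent. With many products, even evaluating the worst-case cost of one policy is NP-hard.

We therefore ask how much robustness any efficient method can deliver, and whether data augmentation delivers that much. We say that a method has *inflation* $\alpha$ if its policy does as well at radius $\rho$ as the best policy in $\Theta$ does at radius $\alpha\rho$. Our contributions are as follows.

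- **An algorithm that needs no concavity assumption.** We augment each sample with multivariate Student noise with two degrees of freedom. For every $1\le p<2$, the resulting stochastic gradient method has inflation
$$\alpha_p=\frac{\Gamma(1-p/2)^{1/p}}{\sqrt2}\tag{3}$$
(Theorem 1 and Corollary 1). This factor does not depend on the nominal distribution, the number of covariates or the number of products.

- **A matching lower bound for every order.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method has inflation below $\alpha_p$ (Theorem 2). The bound concerns finding a policy, and it covers methods that return arbitrary nonlinear policies.

- **A phase transition at order two.** We have $\alpha_1=\sqrt{\pi/2}$ and $\alpha_p\sim(2-p)^{-1/2}$ as $p\uparrow2$. For $p\ge2$ no constant inflation is possible. At $p=2$ the same algorithm attains the asymptotically optimal trade-off between inflation and accuracy (Theorem 3).

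Section 2 reviews related work, and Section 3 presents the model and the algorithm. Section 4 gives the guarantees and two special cases. Section 5 illustrates them, and Section 6 concludes. All proofs are in the appendices.

## 2. Literature Review

Exact methods for Wasserstein DRO rely on special structure. Mohajerin Esfahani and Kuhn (2018) treated losses that are maxima of finitely many concave functions, and Chen et al. (2026) gave fast oracle-based algorithms for this class. A newsvendor cost with $m$ products needs $2^m$ such pieces. Sinha et al. (2018) used a transport penalty large enough to make the inner problem strongly concave, and Li et al. (2024) built on their analysis. Blanchet et al. (2022) studied losses that depend on a single affine index. Zhang et al. (2024) optimized over all policies for a single product.

Sums of piecewise-linear costs belong to two-stage DRO. Hanasusanto and Kuhn (2018) derived copositive reformulations and semidefinite approximations, and Xie (2020) identified tractable cases for order infinity. Cheramin et al. (2022) developed scalable approximations, and Meng et al. (2026) proposed a heuristic that they tested on the multi-item newsvendor. To our knowledge, neither a dimension-free inflation factor nor a matching lower bound was known for these costs at any order $p>1$.

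Our proofs use several earlier ideas. Measuring conservatism by enlarging the uncertainty set is standard in robust optimization (Ben-Tal and Nemirovski 2002). Scarf (1958) found the worst-case newsvendor cost for a given mean and variance. A univariate Student law with two degrees of freedom reproduces his bound at all order quantities at once (Müller and Stoyan 2002, Theorem 1.10.7; Das et al. 2021).

For $p=1$ and symmetric costs, evaluating a fixed affine policy amounts to computing an $\ell_2\to\ell_1$ operator norm. Nesterov (1998) approximated this norm within $\sqrt{\pi/2}$, and Briët et al. (2017) proved that this factor is optimal. The value of $\alpha_1$ for evaluation is thus theirs. We also use their reduction from Smooth Label Cover, which follows Guruswami et al. (2016).

Our work differs in two ways. First, for $p>1$ the worst-case cost is not a norm: it depends on the position of every kink, and the adversary mixes perturbations of different sizes. The constant (3) comes from handling all kinks and sizes together. Second, hardness of evaluation does not by itself exclude an algorithm that finds a good policy without certifying it. We exclude such algorithms too.

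## 3. Heavy-Tailed Augmentation Framework for DRO

Section 3.1 states the model, and Section 3.2 describes the algorithm.

### 3.1 Preliminary on the Robust Formulation

Write $\xi=(x,y)$ and $u_+=\max(u,0)$, and let $\|\cdot\|$ be the Euclidean norm. As in Li et al. (2024), only covariates are transported.

**Definition 1 (Worst-case cost).** For a policy $f:\mathbb R^s\to\mathcal Z$,
$$C(f;\rho)=\sup\big\{\mathbb E\,c(f(X+\Delta);Y):\ (X,Y)\sim Q,\ \ \mathbb E\|\Delta\|^p\le\rho^p\big\},$$
where the perturbation $\Delta\in\mathbb R^s$ may be random and may depend on $(X,Y)$. We write $C(\theta;\rho)$ for $C(f(\theta;\cdot);\rho)$. This is the objective of (2).

**Assumption 1.** The cost is $c(z;y)=r_0(z;y)+\sum_{j=1}^m|r_j(z;y)|$, where each $r_j$ is affine in $z$ and measurable in $y$. The policy $f(\theta;\cdot)$ is the affine map with coefficients $\theta$. The set $\Theta$ is compact and convex, and its policies take values in $\mathcal Z$.

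**Example 1 (Multi-product newsvendor).** The cost $\sum_j[C_{b,j}(y_j-z_j)_++C_{h,j}(z_j-y_j)_+]$ has this form, because $u_+=(u+|u|)/2$.

**Example 2 (Simple recourse).** So does any sum of convex piecewise-linear functions of linear forms in $z$. This includes simple recourse costs, and holding and backlog costs on cumulative orders.

**Example 3 (Selective newsvendor).** The firm also chooses the fraction $z_0\in[0,1]$ of the market to serve. It earns revenue $\bar r z_0$ and faces demands $z_0y_j$ in Example 1.

Under Assumption 1 we can write
$$r_j(f(\theta;x+\delta);y)=u_j+v_j^\top\delta,$$
where $u_j=u_j(\theta;\xi)$ and $v_j=v_j(\theta;\xi)$ are affine in $\theta$.

**Assumption 2.** A number $B$ bounds the diameter of $\Theta$. For all $\theta\in\Theta$ and $Q$-almost all $\xi$, it also bounds each of
$$\sum_{j=0}^m|u_j|,\qquad\sum_{j=0}^m\|v_j\|,\qquad\sum_{j=0}^m\mathrm{Lip}_\theta(u_j),\qquad\sum_{j=0}^m\mathrm{Lip}_\theta(v_j).$$
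If $p=1$, the $v_j$ do not depend on $\xi$.

The last condition holds in Example 1. We impose it because for $p=1$ the worst case is governed by the largest slope on the support of $Q$, which sampling may not reveal. Throughout, $L\le B$ denotes a Lipschitz constant of $\delta\mapsto c(f(\theta;x+\delta);y)$ that is valid for all $\theta\in\Theta$ and $Q$-almost all $\xi$.

An instance consists of $B$, $\rho$, a tolerance $\varepsilon$, and polynomial-time routines that sample from $Q$, compute the $r_j$ and project onto $\Theta$. The order $p$ is fixed.

**Definition 2 (Inflation).** A randomized method is *efficient* if it runs in time polynomial in the instance size, $B$, $\rho$, $1/\rho$ and $1/\varepsilon$, and returns a measurable policy $f:\mathbb R^s\to\mathcal Z$ that can be evaluated at rational points in polynomial time. It has *inflation* $\alpha\ge1$ if, with probability at least $2/3$,
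$$C(f;\rho)\le\min_{\theta\in\Theta}C(\theta;\alpha\rho)+\varepsilon.\tag{4}$$
The returned policy need not be affine.

### 3.2 Student Data Augmentation Algorithm

Let $g\sim N(0,I_s)$. Independently, let $S^{-2}$ be chi-square with two degrees of freedom, with $S>0$. For $R\ge0$, define the compact convex set
$$\mathcal M(R)=\{(\mu,M):\ M\succeq\mu\mu^\top,\ \operatorname{tr}M\le R^2\}.$$
We augment a sample by adding to its covariates the Student perturbation
$$\Delta_{\mu,M}=\mu+S\,(M-\mu\mu^\top)^{1/2}g.$$
Let $G(\theta;\xi,\mu,M)=\mathbb E\,c(f(\theta;x+\Delta_{\mu,M});y)$ be the average cost over the augmented cloud.

**Lemma 1 (Student augmentation).** *Let Assumption 1 hold and let $(\mu,M)\in\mathcal M(R)$.*

*(a) We have*
$$G(\theta;\xi,\mu,M)=u_0+v_0^\top\mu+\sum_{j=1}^m\sqrt{u_j^2+2u_jv_j^\top\mu+v_j^\top Mv_j}.\tag{5}$$
*This function is concave in $(\mu,M)$ and convex in $\theta$. At $(\mu,M)=(\delta,\delta\delta^\top)$ it equals the cost at $x+\delta$.*

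*(b) For $1\le p<2$, we have $\mathbb ES^p=\alpha_p^p$ and $\mathbb E\|\Delta_{\mu,M}\|^p\le\alpha_p^pR^p$.*

The clouds therefore include every point perturbation of norm at most $R$, the worst cloud can be found by concave maximization, and no cloud has transport distance above $\alpha_pR$.

Fix a largest size $D>\rho$ and a grid $R_k=kD/K$ for $k=0,\dots,K$. For a multiplier $\gamma\ge0$, define
$$h(\theta,\gamma;\xi)=\gamma\rho^p+\max_{0\le k\le K}\ \max_{(\mu,M)\in\mathcal M(R_k)}\big\{G(\theta;\xi,\mu,M)-\gamma R_k^p\big\}.\tag{6}$$
Put $H(\theta,\gamma)=\mathbb E_Q\,h(\theta,\gamma;\xi)$, which is jointly convex, and $\bar\gamma=B\rho^{1-p}$.

> **Algorithm 1 (Student DA-SGD).**
>
> **Input:** a sampler for $Q$, the radius $\rho$, parameters $D,K,T$ and an inner tolerance $\varepsilon_0$.
>
> Choose $\theta_1\in\Theta$ and $\gamma_1=0$. For $t=1,\dots,T$:
>
> 1. Draw $\xi_t\sim Q$.
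> 2. Solve $K+1$ concave programs to find $k_t$ and $(\mu_t,M_t)\in\mathcal M(R_{k_t})$ that attain $h(\theta_t,\gamma_t;\xi_t)$ within $\varepsilon_0$.
> 3. With $\nabla_\theta G$ a subgradient of (5), update
> $$\theta_{t+1}=\operatorname{Proj}_\Theta\Big(\theta_t-\frac{\nabla_\theta G(\theta_t;\xi_t,\mu_t,M_t)}{(1+D)\sqrt T}\Big),\qquad \gamma_{t+1}=\operatorname{Proj}_{[0,\bar\gamma]}\Big(\gamma_t-\frac{\bar\gamma\,(\rho^p-R_{k_t}^p)}{D^p\sqrt T}\Big).$$
>
> **Output:** $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$.

The loop of sampling, perturbing and updating is that of Li et al. (2024). The essential change is step 2. Each program there is a semidefinite program of polynomial size. The noise has infinite variance, but it is never sampled, because (5) gives its average exactly.

**Remark 1 (Online use).** Each draw is used once, so the algorithm can run on an i.i.d. data stream. In that case $Q$ is the unknown data distribution and $T$ is the sample size.

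## 4. Performance Guarantee

Section 4.1 shows that Algorithm 1 has inflation $\alpha_p$, and Section 4.2 shows that this is optimal. Sections 4.3 and 4.4 treat two special cases. Assumptions 1 and 2 hold throughout.

### 4.1 The Gap between the Algorithm and the DRO Model

The error from ignoring sizes above $D$ will be
$$e(D)=\frac{B\rho^p}{D^{p-1}}\quad\text{if }p>1,\qquad e(D)=\frac{2B\rho}{D-\rho}\quad\text{if }p=1.$$

**Lemma 2 (Two-sided comparison).** *Let $\theta\in\Theta$.*

*(a) For $p\ge1$ and every $\gamma\ge0$, we have $C(\theta;\rho)\le H(\theta,\gamma)+BD/K+e(D)$.*

*(b) For $1\le p<2$, some $\gamma\in[0,\bar\gamma]$ satisfies $H(\theta,\gamma)\le C(\theta;\alpha_p\rho)$.*

**Theorem 1 (Algorithm convergence).** *Let $1\le p<2$ and put*
$$E_T=\frac{B^2(1+D)+B\rho^{1-p}D^p}{\sqrt T}+\varepsilon_0 .$$
*Then Algorithm 1 satisfies*
$$\mathbb E\,C(\bar\theta;\rho)\le\min_{\theta\in\Theta}C(\theta;\alpha_p\rho)+E_T+\frac{BD}K+e(D).$$
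*With probability at least $2/3$, the same bound holds for $C(\bar\theta;\rho)$ itself, with $3E_T$ in place of $E_T$.*

The optimization error is $O(1/\sqrt T)$ for fixed $D$. To remove $e(D)$ one must let $D$ grow, which gives a slower but still polynomial overall rate.

**Corollary 1 (Achievable inflation).** *For $1\le p<2$, Algorithm 1 with suitable parameters is efficient and has inflation $\alpha_p$. If $c\ge0$, then on the event (4) we also have $C(\bar\theta;\rho)\le\alpha_p^p\min_\theta C(\theta;\rho)+\varepsilon$.*

### 4.2 Optimality among All Efficient Methods

Set $\alpha_p=\infty$ for $p\ge2$.

**Theorem 2 (Optimal inflation).** *Let $p\ge1$ and $1\le\alpha<\alpha_p$.*

*(a) If an efficient method has inflation $\alpha$ on the selective newsvendor problem, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) For the ordinary multi-product newsvendor and a given number $c_0$, it is NP-hard to distinguish instances in which some affine policy has $C(f;\alpha\rho)<c_0$ from instances in which every measurable policy has $C(f;\rho)>c_0$.*

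The proof explains why the same constant appears on both sides. We encode a hard labeling problem in the way demands depend on covariates. Products have many different safety stocks, weighted so that a common forecast error $u$ causes a total shortage close to $u_+^p$.

If a labeling exists, a perturbation of norm $\rho$ exposes each product to Scarf's extremal distribution for its own safety stock. The expected shortage is then close to $\mathbb E(Sg_1)_+^p=\alpha_p^p\,\mathbb E(g_1)_+^p$. If no labeling exists, every perturbation produces nearly Gaussian errors, and radius $\alpha\rho$ yields at most about $\alpha^p\,\mathbb E(g_1)_+^p$. The two cases separate whenever $\alpha<\alpha_p$.

**Remark 2 (Compact support).** Li et al. (2024) confine all distributions to a compact set $\Xi$. This restriction only lowers the left side of (4), so Theorem 1 still holds against the unrestricted benchmark. If the restriction is imposed on both sides, then no constant inflation is possible for any $p\ge1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. See Appendix B.4.

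### 4.3 Special Case 1: Order Two

At $p=2$ we allow an additional error $\eta L\rho$ on the right side of (4). Since $0\le C(\theta;\rho)-C(\theta;0)\le L\rho$, the number $\eta\in(0,1)$ measures error relative to the largest possible robustness premium.

**Theorem 3 (Critical order).** *Let $p=2$ and allow the additional error $\eta L\rho$.*

*(a) Algorithm 1 is efficient and has inflation $\sqrt{1+\log(1/\eta)}$.*

*(b) For every $\kappa\in(0,1)$ and all sufficiently small $\eta$, no efficient method has inflation $\sqrt{(1-\kappa)\log(1/\eta)}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

### 4.4 Special Case 2: Empirical Nominal Distribution

Let $Q$ be the empirical distribution of $N$ i.i.d. observations. Let $C_{\rm true}(\theta)$ be the true expected cost, with minimizer $\theta^\star$. Statistical analyses of DRO, such as Gao (2023), give conditions under which the robust objective bounds the true cost uniformly. Any such bound passes to Algorithm 1.

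**Corollary 2 (Out-of-sample guarantee).** *Let $1\le p<2$. Suppose that $C_{\rm true}(\theta)\le C(\theta;\rho)+\nu$ for all $\theta\in\Theta$, and that $\bar\theta$ satisfies (4) with $\alpha=\alpha_p$. Then*
$$C_{\rm true}(\bar\theta)-C_{\rm true}(\theta^\star)\le\alpha_pL\rho+\nu+\varepsilon+\big[C(\theta^\star;0)-C_{\rm true}(\theta^\star)\big].$$

The bracket is the sampling error of one fixed policy, which is of order $N^{-1/2}$ for bounded costs. Solving (2) exactly would give the same bound with $1$ in place of $\alpha_p$.

## 5. Numerical Illustration

This section evaluates closed-form expressions; we report no computational experiments. Table 1 shows that the unavoidable inflation is moderate until $p$ is close to two.

| $p$ | 1 | 1.2 | 1.5 | 1.8 | 1.9 | 1.99 | $\ge2$ |
|---|---|---|---|---|---|---|---|
| $\alpha_p$ | 1.25 | 1.37 | 1.67 | 2.47 | 3.37 | 10.1 | $\infty$ |

*Table 1. Optimal inflation of the Wasserstein radius.*

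To see how a cloud differs from a point perturbation, consider one sample whose perturbed cost is $(\delta-1)_+$, with $p=1$. The gradient vanishes near $\delta=0$, so gradient ascent does not move and sees cost zero. The true worst-case cost is $\rho$. By (5), the maximum of $G$ over $\mathcal M(R)$ is $R^2/4$ for $R\le2$ and $R-1$ for $R\ge2$. The cloud detects the distant kink at every positive size, and $\min_\gamma H$ tends to $\rho$ as $D\to\infty$.

## 6. Conclusions

For piecewise-linear costs of the form in Assumption 1 and affine benchmarks, we have determined the best robustness that can be achieved in polynomial time, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Below order two the price is exactly the factor $\alpha_p$ in the radius, and heavy-tailed data augmentation attains it from samples alone. From order two onward no constant factor suffices.

Three questions remain. The first is the optimal factor for other transport norms. The second is the exact trade-off between inflation and accuracy for $p>2$. The third is whether low-rank clouds can keep the guarantee while making each iteration cheaper.

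## Appendix A. Proofs for Sections 3.2 and 4.1

### A.1 Proof of Lemma 1

(a) The variable $S^{-2}$ is exponential with mean two. Hence $\tau=Sg_1$ has density
$$\int_0^\infty\sqrt{\frac w{2\pi}}\,e^{-wu^2/2}\,\frac{e^{-w/2}}2\,dw=\frac1{2(1+u^2)^{3/2}} .$$
The functions $\mathbb E|u+\tau|$ and $\sqrt{1+u^2}$ are both even, equal one at zero, and have second derivative $(1+u^2)^{-3/2}$. They therefore coincide, and scaling gives
$$\mathbb E|u+\sigma\tau|=\sqrt{u^2+\sigma^2}.\tag{7}$$

Put $\Sigma=M-\mu\mu^\top$. The variable $u_j+v_j^\top\Delta_{\mu,M}$ has the law of $u_j+v_j^\top\mu+(v_j^\top\Sigma v_j)^{1/2}\tau$, so (7) gives (5). Each radicand is nonnegative and affine in $(\mu,M)$, which proves concavity. The function $G$ is convex in $\theta$ because it is an average of convex functions. When $M=\mu\mu^\top$, the perturbation equals $\mu$.

(b) For every real $a<2$, integration against the exponential density gives $\mathbb ES^a=2^{-a/2}\Gamma(1-a/2)$. Thus $\mathbb ES^p=\alpha_p^p$ and $\mathbb ES^{p-2}=(2-p)\alpha_p^p$.

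By scaling, assume $R=1$, and put $b=\|\mu\|^2$. Then $\operatorname{tr}\Sigma\le1-b$. Apply Jensen's inequality conditionally on $S$, and then bound the concave function $w^{p/2}$ by its tangent at $w=S^2$:
$$\mathbb E\|\Delta_{\mu,M}\|^p\le\mathbb E\big(b+(1-b)S^2\big)^{p/2}\le\mathbb E\Big[S^p+\frac{pb}2S^{p-2}(1-S^2)\Big]=\alpha_p^p\Big(1+\frac{pb}2(1-p)\Big).$$
This is at most $\alpha_p^p$ because $p\ge1$. ∎

### A.2 Proof of Lemma 2

(a) Let $\psi_\xi(\delta)=c(f(\theta;x+\delta);y)$, which is $B$-Lipschitz. Define
$$\chi(\xi)=\max_{\|\delta\|\le D}\{\psi_\xi(\delta)-\gamma\|\delta\|^p\},\qquad H_0=\gamma\rho^p+\mathbb E\chi(\xi).$$
Shrinking $\delta$ radially to the next grid size lowers $\psi_\xi$ by at most $BD/K$ and does not raise the penalty. Lemma 1(a) therefore gives $H_0\le H(\theta,\gamma)+BD/K$. It remains to prove $C(\theta;\rho)\le H_0+e(D)$.

For $p>1$, projecting $\delta$ onto the ball of radius $D$ gives
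$$\psi_\xi(\delta)\le\chi(\xi)+\gamma\|\delta\|^p+B(\|\delta\|-D)_+\le\chi(\xi)+\big(\gamma+BD^{1-p}\big)\|\delta\|^p .$$
Taking expectations under any feasible perturbation proves the claim.

For $p=1$, let $\psi_\infty(\delta)=v_0^\top\delta+\sum_{j\ge1}|v_j^\top\delta|$ and $\Lambda=\max_{\|\delta\|\le1}\psi_\infty(\delta)$. These do not depend on $\xi$. Each $\psi_\xi$ is $\Lambda$-Lipschitz and satisfies $|\psi_\xi-\psi_\infty|\le B$. Hence $C(\theta;\rho)\le B+\Lambda\rho$, and we may assume $H_0<B+\Lambda\rho$.

On the other hand, $H_0\ge\gamma\rho+\Lambda D-B-\gamma D$. The two bounds give $\Lambda-\gamma<2B/(D-\rho)$. Projection onto the ball now yields
$$\psi_\xi(\delta)-\gamma\|\delta\|\le\chi(\xi)+(\Lambda-\gamma)(\|\delta\|-D)_+\le\chi(\xi)+\frac{2B\|\delta\|}{D-\rho},$$
and we again take expectations.

(b) Let $G_k(\xi)$ be the maximum of $G$ over $\mathcal M(R_k)$. By the measurable maximum theorem, it has a maximizer that is measurable in $\xi$. The function $H(\theta,\cdot)$ is convex and at least $\gamma\rho^p+\mathbb EG_0$, so it has a minimizer $\gamma^*\ge0$.

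Let $k_-(\xi)$ and $k_+(\xi)$ be the smallest and largest maximizers of $G_k(\xi)-\gamma^*R_k^p$. The right and left derivatives of $H(\theta,\cdot)$ at $\gamma^*$ are $\rho^p-\mathbb ER_{k_-}^p$ and $\rho^p-\mathbb ER_{k_+}^p$. Thus $\mathbb ER_{k_-}^p\le\rho^p$, and $\mathbb ER_{k_+}^p\ge\rho^p$ if $\gamma^*>0$. Choosing between $k_-$ and $k_+$ with a suitable independent coin gives a random index $k^*$ with
$$\mathbb ER_{k^*}^p\le\rho^p,\qquad H(\theta,\gamma^*)=\mathbb EG_{k^*}(\xi).\tag{8}$$

Apply the Student perturbation that attains $G_{k^*}(\xi)$. Its expected cost is $H(\theta,\gamma^*)$, and its $p$th moment is at most $\alpha_p^p\rho^p$ by Lemma 1(b). Hence $H(\theta,\gamma^*)\le C(\theta;\alpha_p\rho)$.

Finally, each square root in (5) is at most $|u_j|+R\|v_j\|$, so $G_k\le G_0+BR_k$. Therefore $\gamma^*\rho^p\le H(\theta,\gamma^*)-\mathbb EG_0\le B\,\mathbb ER_{k^*}\le B\rho$, which gives $\gamma^*\le\bar\gamma$. ∎

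### A.3 Proof of Theorem 1 and Corollary 1

Define the convex function
$$\ell_t(\theta,\gamma)=G(\theta;\xi_t,\mu_t,M_t)+\gamma(\rho^p-R_{k_t}^p).$$
It is at most $h(\cdot,\cdot;\xi_t)$ everywhere and at least $h-\varepsilon_0$ at $(\theta_t,\gamma_t)$. Each square root in (5) is a seminorm of $(u_j,v_j)$ bounded by $|u_j|+D\|v_j\|$. Hence $\ell_t$ is $B(1+D)$-Lipschitz in $\theta$. It is also $D^p$-Lipschitz in $\gamma$.

For either variable, let $a$ be its step size and $d_t$ its subgradient. Nonexpansiveness of projection gives, for every feasible $w$,
$$\langle d_t,w_t-w\rangle\le\frac{\|w_t-w\|^2-\|w_{t+1}-w\|^2}{2a}+\frac a2\|d_t\|^2 .$$
Summing over $t$ and over both variables, we obtain for all $(\theta,\gamma)\in\Theta\times[0,\bar\gamma]$
$$\sum_{t=1}^T\big[\ell_t(\theta_t,\gamma_t)-\ell_t(\theta,\gamma)\big]\le\big(B^2(1+D)+\bar\gamma D^p\big)\sqrt T .$$

The sample $\xi_t$ is independent of $(\theta_t,\gamma_t)$. Let $\tilde\gamma=\frac1T\sum_t\gamma_t$. Taking expectations and using convexity of $H$ gives
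$$\mathbb E\Big[H(\bar\theta,\tilde\gamma)-\min_{\Theta\times[0,\bar\gamma]}H\Big]\le E_T .$$
The variable in brackets is nonnegative, so it is at most $3E_T$ with probability at least $2/3$. Both parts of Lemma 2 now give the theorem.

For the corollary, choose $D$, then $K$, and then $T$ and $\varepsilon_0$, so that $e(D)\le\varepsilon/4$, $BD/K\le\varepsilon/4$ and $E_T\le\varepsilon/6$. For fixed $p$, the numbers $D$, $K$, $T$ and $1/\varepsilon_0$ are polynomially bounded. For $R>0$, the set $\mathcal M(R)$ is an explicit convex body with interior point $(0,R^2I/(2s))$. Step 2 therefore takes polynomial time (Grötschel et al. 1988), with rounding errors absorbed in the tolerance.

If $c\ge0$, take any perturbation feasible at radius $\alpha_p\rho$ and apply it only with probability $\alpha_p^{-p}$. The result is feasible at radius $\rho$, so $C(\theta;\alpha_p\rho)\le\alpha_p^pC(\theta;\rho)$. ∎

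## Appendix B. Proofs for Section 4.2

### B.1 A Hard Problem about Subspaces

We use two published results.

**Smooth Label Cover** (Guruswami et al. 2016, as stated in Theorem 2.1 of the arXiv version of Briët et al. 2017). An instance is a regular graph with a map $\pi_{ev}:[n]\to[n']$ for every edge $e$ and endpoint $v$. A labeling $\sigma$ satisfies $e=(v,v')$ if $\pi_{ev}(\sigma(v))=\pi_{ev'}(\sigma(v'))$. For all $\zeta_1,\zeta_2>0$ there are $n,n'$ and an integer $t$, with $t$ depending only on $\zeta_1$, such that the following holds. It is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a $\zeta_1$ fraction. The instances have three further properties:

- For each vertex $v$ and labels $i\ne i'$, at most a $\zeta_2$ fraction of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.
- Every fiber of every $\pi_{ev}$ has at most $t$ elements.
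- A set containing an $\eta$ fraction of the vertices spans at least an $\eta^2/2$ fraction of the edges.

**Mean central limit theorem** (Goldstein 2010). Let $U_i$ be independent and centered, with total variance $\sigma^2>0$. There is an absolute constant $C_0$ such that every $1$-Lipschitz $\psi$ satisfies
$$\Big|\mathbb E\psi\Big(\sum_iU_i\Big)-\mathbb E\psi(\sigma g_1)\Big|\le C_0\,\sigma^{-2}\sum_i\mathbb E|U_i|^3 .\tag{9}$$

Given $B_0\ge1$ and $\beta\in(0,1)$, call a vector $b$ *spiked* if $\|b\|\le B_0$ and $\|b\|_\infty\ge\beta$. The case $d=1$ of the next lemma is the decoding argument of Briët et al. (2017), which we include for completeness.

**Lemma 3.** *Fix $d\in\mathbb N$, $B_0\ge1$ and $\beta,\eta\in(0,1)$. For some constant $n$, it is NP-hard to distinguish the following cases, given a perfect square $N$ and a rational subspace $\mathcal L\subseteq(\mathbb R^n)^N$.*

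- *YES: $\mathcal L$ contains vectors $\delta_l=(e_{\sigma_l(v)})_{v\in[N]}$ for $l=1,\dots,d$, where the $e_i$ are standard basis vectors and $\sigma_1(v),\dots,\sigma_d(v)$ are distinct for each $v$.*
- *NO: every $b=(b_v)_v\in\mathcal L$ has at most $\eta N$ spiked blocks.*

*Proof.* First let $d=1$. Choose
$$\zeta_1=\frac{\eta^2\beta^4}{64B_0^4},\qquad n_0=\frac{16t^2B_0^2}{\beta^2},\qquad\zeta_2=\frac{\eta^2}{4n_0^2}.$$
Let $\mathcal L$ consist of the vectors $b$, with one block per vertex, such that for every edge $e=(v,v')$ and every $j\in[n']$,
$$\sum_{i\in\pi_{ev}^{-1}(j)}b_v(i)=\sum_{i\in\pi_{ev'}^{-1}(j)}b_{v'}(i).$$
A labeling that satisfies all edges gives the YES case.

Suppose that some $b\in\mathcal L$ has more than an $\eta$ fraction of spiked blocks. For each spiked $v$, let
$$I_v=\{i:|b_v(i)|\ge\beta/2\},\qquad I'_v=\{i:|b_v(i)|\ge\beta/(4t)\}.$$
Then $1\le|I_v|\le4B_0^2/\beta^2$ and $|I'_v|\le n_0$. At least an $\eta^2/2$ fraction of the edges join two spiked vertices. By the first property and regularity, at most a $\zeta_2n_0^2=\eta^2/4$ fraction have a spiked endpoint $v$ at which $\pi_{ev}$ is not injective on $I'_v$.

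Consider a remaining edge $e=(v,v')$ between spiked vertices, and a label $i$ with $|b_v(i)|\ge\beta$. The other entries in its fiber sum to at most $\beta/4$ in absolute value, so the fiber sum has absolute value at least $3\beta/4$. The corresponding fiber at $v'$ has the same sum and contains at most one element of $I'_{v'}$. It must therefore contain an element of $I_{v'}$.

Label each spiked $v$ independently and uniformly from $I_v$. The expected fraction of satisfied edges is at least $(\eta^2/4)(\beta^2/(4B_0^2))^2=\zeta_1$. Thus unsatisfiable instances of the gap problem give the NO case.

For general $d$, run this construction with $\eta/d$. Take the direct sum of $d$ copies of the subspace and concatenate the $d$ blocks at each vertex. If a concatenated block is spiked, so is one of its parts, and both cases follow. Finally, taking the direct sum of $N$ copies side by side makes the number of blocks a perfect square and preserves both cases. ∎

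### B.2 Hinge Sums

A *hinge sum* is a finite sum $\varphi(u)=\sum_iw_i(u-k_i)_+$ with rational $w_i>0$ and $k_i=(a_i-1/a_i)/2$ for rational $a_i\ge1$.

Put $q_i=1/(1+a_i^2)$. Let $Z_i$ equal $a_i$ with probability $q_i$ and $-1/a_i$ otherwise. It has mean zero and variance one, and it is Scarf's extremal distribution for the threshold $k_i$. Define
$$\bar w=\sum_iw_i,\qquad V=\mathbb E\varphi(\tau),\qquad A=\sum_iw_iq_ik_i,\qquad m_p=\mathbb E(g_1)_+^p .$$
By (7), $\mathbb E(\tau-k_i)_+=(\sqrt{1+k_i^2}-k_i)/2=1/(2a_i)$. Direct calculation then gives
$$0\le A\le V,\qquad A+V=\sum_iw_i\sqrt{q_i(1-q_i)}.\tag{10}$$

If $\psi$ is a finite nonzero convex function that vanishes on $(-\infty,0]$, then
$$\sup\{\mathbb E\varphi(\tau):\ \varphi\le\psi,\ \varphi\text{ a hinge sum}\}=\mathbb E\psi(\tau).\tag{11}$$
Indeed, maxima of zero and finitely many tangents increase to $\psi$, so monotone convergence applies. Slightly lowering the weights and raising the thresholds makes the parameters rational.

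### B.3 The Reduction

**Proposition 1.** *Let $1\le p\le2$ and $\alpha\ge1$. Let $\varphi(u)\le u_+^p$ be a hinge sum, with $\varphi(u)=u_+$ if $p=1$. Let $\lambda$ be rational with $0<3\lambda\le V-m_p\alpha^p$. Suppose that, on selective newsvendor instances with $L\rho\le\bar w$, an efficient method returns with probability at least $2/3$ a policy satisfying*
$$C(f;\rho)\le\min_{\theta\in\Theta}C(\theta;\alpha\rho)+\frac{\lambda^2}{16V}.\tag{12}$$
*Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Put $\bar r=A+V-3\lambda/2$, so that $\lambda\le\bar r\le2V$. Choose $d$ with $\bar w/\sqrt d\le\lambda/2$. The constants $B_0,\beta,\eta$ are chosen in Step 2, independently of $n$ and $N$. Take an instance of Lemma 3 and let $\Pi$ be the orthogonal projection onto $\mathcal L$, a rational matrix computable in polynomial time. Set $s=nN$ and $\rho=\sqrt N$.

**Step 1: the instance.** Let $Z^{(i)}\in\mathbb R^n$ have independent coordinates distributed as $Z_i$. Create one product $j=(v,i,\zeta)$ for each block $v$, each hinge $i$ and each $\zeta\in\{a_i,-1/a_i\}^n$. Give it the weight, linear form and loss
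$$\omega_j=\frac{w_i}N\Pr[Z^{(i)}=\zeta],\qquad\ell_j(x)=\langle\zeta,(\Pi x)_v\rangle,\qquad\phi_j(u)=(1-q_i)u_++q_i(-u)_+ .$$

Under $Q$, the covariate $X$ is uniform on $\{1,\dots,J\}^s$, where $J$ is the least power of two with $2\bar rs/J\le\lambda^2/(8\bar r)$. Demands are $Y_j=y_0+\ell_j(X)$, where the integer $y_0$ makes them nonnegative. The cost is
$$c(z;y)=-\bar rz_0+\sum_j\omega_j\,\phi_j(z_0y_j-z_j),\qquad z_0\in[0,1].$$

Let $\theta^\circ$ be the affine policy $z_0=1$, $z_j=y_0+\ell_j(x)+k_i$. Let $\Theta$ be the segment from the zero policy to $\theta^\circ$. There are $O(N)$ products, and Assumptions 1 and 2 hold with $B$ polynomial in $N$. The slopes in $x$ do not depend on $\xi$, because $z_0$ is constant in $x$ for these policies.

Define
$$\Phi(b)=\sum_iw_i\,\mathbb E\big(\langle Z^{(i)},b\rangle-k_i\big)_+,\qquad F(\delta)=\frac1N\sum_v\Phi\big((\Pi\delta)_v\big).$$
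We have $\phi_j(u)=u_+-q_iu$ and $\mathbb EZ^{(i)}=0$. Hence, when $x$ is moved to $x-\delta$, the cost of $\theta^\circ$ is exactly
$$A-\bar r+F(\delta).\tag{13}$$
The function $\Phi$ is $\bar w$-Lipschitz and $\Phi(0)=0$. Thus $F$ is $(\bar w/\rho)$-Lipschitz, and we may take $L=\bar w/\rho$.

**Step 2: the NO case.** Let $b=\Pi\delta$, so that $\frac1N\sum_v\|b_v\|^2\le(\|\delta\|/\rho)^2$. Every block is of at least one of three kinds.

- If $\|b_v\|_\infty<\beta$, then (9) gives $\Phi(b_v)\le\mathbb E\varphi(\|b_v\|g_1)+C_1\beta\le m_p\|b_v\|^p+C_1\beta$, where $C_1=C_0\sum_iw_i\mathbb E|Z_i|^3$.
- If $b_v$ is spiked, then $\Phi(b_v)\le\bar wB_0$. There are at most $\eta N$ such blocks.
- If $\|b_v\|>B_0$, we use $\Phi(b_v)\le\bar w\|b_v\|$.

For $p>1$, choose $B_0^{p-1}\ge\bar w/m_p$. Blocks of the third kind then satisfy $\Phi(b_v)\le m_p\|b_v\|^p$. Since $p\le2$, Jensen's inequality gives, for every $\delta$,
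$$F(\delta)\le m_p(\|\delta\|/\rho)^p+C_1\beta+\bar wB_0\eta .$$

For $p=1$, we have $\bar w=1$ and $F$ is positively homogeneous. When $\|\delta\|=\rho$, blocks of the third kind contribute at most $\frac1N\sum_v\|b_v\|^2/B_0\le1/B_0$. Hence, for every $\delta$,
$$F(\delta)\le\big(m_1+1/B_0+C_1\beta+B_0\eta\big)\,\|\delta\|/\rho .$$

In either case, choose $B_0$ large and then $\beta$ and $\eta$ small. Every perturbation feasible at radius $\alpha\rho$ then has $\mathbb EF(-\Delta)\le m_p\alpha^p+\lambda/2\le V-5\lambda/2$. By (13),
$$C(\theta^\circ;\alpha\rho)\le-\lambda .\tag{14}$$

**Step 3: the YES case.** Let $f$ be any measurable policy, and put $\bar z=\mathbb E\,z_0(X)$. The adversary picks $l\in[d]$ uniformly and independently of $X$, and presents $X'=X-\delta_l$. This perturbation has norm exactly $\rho$.

Let $O=\{1,\dots,J-1\}^s$. For $x'\in O$, every $x'+\delta_l$ lies in the support of $X$. Hence $\Pr[X'=x']=J^{-s}=\Pr[X=x']$, and $l$ is uniform conditionally on $X'=x'$. In particular, $\Pr[X'\notin O]=\Pr[X\notin O]\le s/J$.

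Fix $x'\in O$. Since $\Pi\delta_l=\delta_l$, product $j=(v,i,\zeta)$ has conditional demand $y_0+\ell_j(x')+\zeta_{\sigma_l(v)}$. Let $\hat q$ be the fraction of indices $l$ with $\zeta_{\sigma_l(v)}=a_i$. The two possible demands differ by $a_i+1/a_i=(q_i(1-q_i))^{-1/2}$.

The conditional expected loss is convex and piecewise linear in $z_j$. It is minimized by ordering $z_0(x')$ times one of the two demands. Whatever the order, this loss is therefore at least
$$z_0(x')\,\frac{\min\{\hat q(1-q_i),\,(1-\hat q)q_i\}}{\sqrt{q_i(1-q_i)}}\ \ge\ z_0(x')\Big(\sqrt{q_i(1-q_i)}-\frac{|\hat q-q_i|}{\sqrt{q_i(1-q_i)}}\Big).$$

The labels $\sigma_1(v),\dots,\sigma_d(v)$ are distinct. When $\zeta$ is weighted by the law of $Z^{(i)}$, the number $d\hat q$ is thus binomial, and $\mathbb E|\hat q-q_i|\le\sqrt{q_i(1-q_i)/d}$. Sum over products and use (10). The conditional expected cost at $x'$ is at least
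$$z_0(x')\big(A+V-\bar w/\sqrt d-\bar r\big)\ge\lambda z_0(x').$$
Outside $O$ the cost is at least $-\bar r$. Consequently,
$$C(f;\rho)\ge\lambda\Big(\bar z-\frac sJ\Big)-\frac{\bar rs}J\ge\lambda\bar z-\frac{\lambda^2}{8\bar r}.\tag{15}$$

**Step 4: reading the answer from the policy.** Suppose that $f$ satisfies (12). The error term there is at most $\lambda^2/(8\bar r)$, which is at most $\lambda/8$.

In the YES case the zero policy has cost zero, so $C(f;\rho)\le\lambda^2/(8\bar r)$. Then (15) gives $\bar z\le\lambda/(4\bar r)$.

In the NO case, (14) gives $-\bar r\bar z\le C(f;0)\le C(f;\rho)\le-7\lambda/8$. Thus $\bar z\ge7\lambda/(8\bar r)$.

A constant number of evaluations of $f$ at samples from $Q$ distinguishes these ranges with probability $0.99$. The resulting polynomial-time test decides the problem of Lemma 3 with probability above $0.65$, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

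### B.4 Proof of Theorem 2 and Remark 2

For $p\le2$ we have $\mathbb E\tau_+^p=m_p\,\mathbb ES^p$. This equals $m_p\alpha_p^p$ for $p<2$ and is infinite for $p=2$. If $\alpha<\alpha_p$, then (11) gives a hinge sum $\varphi\le u_+^p$ with $V>m_p\alpha^p$. For $p=1$, the function $\varphi(u)=u_+$ is such a sum. Proposition 1 now proves (a) for $p\le2$.

For $p>2$, use the instances built for order two. The order-$p$ ball is contained in the order-two ball of the same radius, so (14) still holds. The attack in Step 3 has constant norm $\rho$, so (15) still holds.

For (b), fix $z_0\equiv1$, remove the revenue term and set $c_0=\bar r$. By (14), the NO case has an affine policy with cost at most $c_0-\lambda$ at radius $\alpha\rho$. By (15), in the YES case every policy has cost at least $c_0+7\lambda/8$ at radius $\rho$.

For Remark 2, use the construction with $\alpha=1$, which is allowed because $\alpha_p\ge\alpha_1>1$. Append a copy of $x$ to the demand vector, let the cost ignore it, and call the result $y(x)$. Define the compact convex set
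$$\Xi=\{(x',y(x)):\ x\in[1,J]^s,\ \|x'-x\|\le\rho\}.$$
Every perturbation that stays in $\Xi$ has norm at most $\rho$, so (14) bounds the restricted benchmark at every radius. The attack in Step 3 stays in $\Xi$. Step 4 therefore applies to a method with any inflation. ∎

## Appendix C. Proofs for Sections 4.3 and 4.4

### C.1 Proof of Theorem 3

(a) Lemma 2(a), equation (8), the bound $\gamma^*\le\bar\gamma$ and the analysis of the iterates in A.3 all hold for $p=2$. Let $\Delta$ be the Student perturbation constructed after (8). Let $\Delta'$ be the same perturbation with $\min(S,1/\eta)$ in place of $S$.

Since $\Pr[S^2>w]=1-e^{-1/(2w)}\le\min\{1,1/(2w)\}$, we have
$$\mathbb E\min(S^2,\eta^{-2})\le\tfrac12+\tfrac12\log(2/\eta^2)\le1+\log(1/\eta),\qquad\mathbb E(S-1/\eta)_+\le\eta/2 .$$
By (8), it follows that $\mathbb E\|\Delta'\|^2\le(1+\log(1/\eta))\rho^2$ and $\mathbb E\|\Delta-\Delta'\|\le\eta\rho/2$. Therefore
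$$H(\theta,\gamma^*)\le C\big(\theta;\rho\sqrt{1+\log(1/\eta)}\big)+\eta L\rho/2 .$$
Use this inequality in place of Lemma 2(b) in A.3.

(b) We may decrease $\kappa$ to make it rational. Let $\psi(u)=2\int_0^{1/\eta}(u-k)_+\,dk$. This function is at most $u_+^2$ and has slope at most $2/\eta$. By (7),
$$\mathbb E\psi(\tau)=\int_0^{1/\eta}\big(\sqrt{1+k^2}-k\big)\,dk\ge\int_0^{1/\eta}\frac{dk}{1+2k}>\tfrac12\log(1/\eta).$$
By (11), some hinge sum $\varphi\le\psi$ has $V\ge\frac12\log(1/\eta)$. Comparing slopes at infinity gives $\bar w\le2/\eta$.

Let $\alpha^2=(1-\kappa)\log(1/\eta)$. Since $m_2=1/2$, we have $m_2\alpha^2\le(1-\kappa)V$, so Proposition 1 applies with $\lambda=\kappa V/3$. Its tolerance is $\kappa^2V/144$, which exceeds $3$ for small $\eta$. On its instances, a method run with $\varepsilon=1$ has total error at most $\eta L\rho+1\le\eta\bar w+1\le3$. Such a method would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

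### C.2 Proof of Corollary 2

The hypothesis, inequality (4) and the Lipschitz bound give
$$C_{\rm true}(\bar\theta)\le C(\bar\theta;\rho)+\nu\le C(\theta^\star;\alpha_p\rho)+\nu+\varepsilon\le C(\theta^\star;0)+\alpha_pL\rho+\nu+\varepsilon .$$
Subtracting $C_{\rm true}(\theta^\star)$ completes the proof. ∎
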